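\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\intercal}
\newcommand{\eps}{\varepsilon}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}

\title{Maximum Likelihood Lengthscales of the Gaussian Kernel\\ Converge to a L\"owner Ellipsoid}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The lengthscales that maximum likelihood assigns to the inputs of a Gaussian process are routinely read as measures of their relevance. We determine what these estimates converge to when the kernel is Gaussian, its scale is estimated too, and a fixed response function is observed at random points of a bounded set in any dimension. For every non-constant bandlimited response, the estimated matrix of inverse squared lengthscales, multiplied by an explicit factor, converges almost surely to the matrix of the smallest ellipsoid that contains the spectrum of the response. With one lengthscale per coordinate, the ellipsoid is the smallest axis-parallel one. The limit depends neither on the amplitudes of the frequencies nor on the distribution of the points, and it is the same for exact and for noisy data. If the ellipsoid has dimension $r$, the corresponding lengthscales have order $n^{1/(2r)}$ for $n$ exact observations and order $(\log n/\log\log n)^{1/2}$ for noisy ones. The same law holds for Fourier transforms $\exp(-\|\omega\|^\gamma)$ with $\gamma\ge2$ and an arbitrary norm.
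\end{abstract}

\section{Introduction}

A standard way to model a function of $d$ variables is to use a Gaussian process (GP) with covariance $\sigma^2K_\Sigma$, where
\begin{equation}\label{eq:kernel}
K_\Sigma(x,x')=\exp\big(-\tfrac12(x-x')^\T\Sigma(x-x')\big),
\end{equation}
and to choose the scale $\sigma$ and the positive-semidefinite matrix $\Sigma$ by maximum likelihood (ML). Most often $\Sigma$ is diagonal with entries $\ell_j^{-2}$. Inputs with a short fitted lengthscale $\ell_j$ are then declared important, a practice called automatic relevance determination (ARD)~\cite[Section~5.1]{RW}. A full matrix is used to search for important directions~\cite{VW}. When the data come from a fixed function there is no true $\Sigma$, so these interpretations depend on knowing which property of the function is being estimated. This article identifies that property for bandlimited and other very smooth functions.

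\subsection{Related work}

Our starting point is the work of Pramanick and Karvonen~\cite{PK}. For $d=1$, exact data and $\sigma=1$, they bound the lengthscale estimator from below in terms of the decay of the Fourier transform of the response. Their bound has order $\sqrt{\log n}$ for bandlimited functions. They leave upper bounds and higher dimensions open. Xu and Stein~\cite{XS} analysed the scale estimator for monomials and explored joint estimation numerically. When the response is drawn from the GP itself, Loh and Lam~\cite{LL} proved consistency of a sieve estimator on lattices, and Qaqish, Banerjee and Li~\cite{QBL} obtained sharp asymptotics for the joint isotropic estimator from noisy data. As in~\cite{QBL}, we recover a growing number of Taylor coefficients from the data.

For anisotropic kernels and a fixed response, hierarchical Bayesian models are known to adapt to anisotropic smoothness~\cite{BPD} and to select variables consistently~\cite{JT}. Karvonen and Oates~\cite[Theorem~5.3]{KO} treat the ML estimator for product kernels when the data are constant along a coordinate. These results do not give the values of the ML lengthscales of the active inputs. What is known about those values appears to be empirical. Piironen and Vehtari~\cite{PV} and Paananen et al.~\cite{PPAV} found that ARD favours nonlinear inputs over linear ones of equal predictive value, and Wycoff, Binois and Wild~\cite{WBW} found that it prefers a small, fast oscillation to a dominant trend.

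\subsection{Our contributions}

The \emph{L\"owner ellipsoid} of a compact symmetric set is the ellipsoid of least volume that contains it~\cite{John}. We write it as $\{M^{1/2}u:|u|\le1\}$ and call $M$ its matrix. If the set does not span $\R^d$, volume is measured in its span. When $\Sigma$ is required to be diagonal, we use axis-parallel ellipsoids and coordinate subspaces instead. The following theorem summarises Theorems~\ref{th:main}, \ref{th:band} and~\ref{th:power}. The estimator is defined in Section~\ref{sec:gp}.

\begin{theorem}\label{th:intro}
Let the observation points be independent draws from a bounded density with bounded support in $\R^d$. Let $(\hat\sigma_n,\hat\Sigma_n)$ be the ML estimator over all matrices, or all diagonal matrices, whose lengthscales lie in $[\delta,\infty]$. Suppose that $f$ is non-constant and bandlimited. Let $M$ be the matrix of the L\"owner ellipsoid of $\supp\hat f$ and $r$ its rank. Almost surely:
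\begin{enumerate}
\item[(i)] For exact data,
\[
\frac{2r}{r+1}\,(r!\,n)^{1/r}\,\hat\Sigma_n\to M.
\]
\item[(ii)] For data with Gaussian noise,
\[
\frac{r}{r+1}\,\frac{\log n}{\log\log n}\,\hat\Sigma_n\to M.
\]
\item[(iii)] If instead $\hat f(\omega)=\exp(-\|\omega\|^\gamma)$ for a norm $\|\cdot\|$ and $\gamma\ge2$, and $\delta$ is small enough, then in both cases an explicit multiple of $\hat\Sigma_n$ converges to the matrix of the L\"owner ellipsoid of the unit ball of the norm.
\end{enumerate}
\end{theorem}

For example, for the test functions $f(x)=\sum_jA_j\sin(\phi_jx_j)$ of~\cite{PPAV}, the ratio of the lengthscales of inputs $i$ and $j$ tends to $\phi_j/\phi_i$, whatever the non-zero amplitudes are. This gives an exact form to the empirical findings above. We know of no earlier limit theorem for the fitted anisotropy of a Gaussian kernel under a fixed response.

An ellipsoid appears for the following reason. To leading order, the logarithm of the scale needed to fit the data is $\frac12\max\omega^\T\Sigma^{-1}\omega$, with the maximum taken over the spectrum. To the same order, the log determinant of the Gram matrix depends on $\Sigma$ only through $\det\Sigma$. Minimising the second quantity for a given value of the first is L\"owner's problem. Both approximations are valid only for lengthscales of roughly the right size. Much of the proof therefore goes into excluding all other parameters, including the nearly singular matrices that bring distinct observation points close together.

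\section{Setting and preliminaries}

Let $\Omega$ be the closed unit ball of $\R^d$. Other bounded domains reduce to this one by scaling. The points $x_1,x_2,\ldots$ are independent with a common bounded density on $\Omega$, and $X_n=\{x_1,\dots,x_n\}$. All asymptotic statements hold almost surely, for all sufficiently large $n$. The positive constants $c$ and $C$ may change between lines but do not depend on $n$ or on the hyperparameters. We write $\Pi_F$ for the orthogonal projection onto a subspace $F$.

\subsection{Gaussian processes}\label{sec:gp}

Fix $\delta>0$. The parameter set $\Theta$ is either $\{\Sigma:0\preceq\Sigma\preceq\delta^{-2}I\}$ (the \emph{full case}) or the set of its diagonal members (the \emph{diagonal case}). We denote the Gram matrix $(K_\Sigma(x_i,x_j))_{i,j=1}^n$ by $K_\Sigma$ or $K$. Up to constants, the negative log-likelihood of data $Y\in\R^n$ is
\[
\cL(\sigma,\Sigma)=Y^\T(\sigma^2K_\Sigma+\tau^2I)^{-1}Y+\log\det(\sigma^2K_\Sigma+\tau^2I).
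\]
We consider two models.
\begin{itemize}
\item \emph{Interpolation.} Here $Y=f(X_n)$ and $\tau=0$. All $\sigma>0$ and all $\Sigma\in\Theta$ with invertible Gram matrix are feasible.
\item \emph{Regression.} Here $Y=f(X_n)+\zeta$, where the $\zeta_i\sim\mathrm N(0,\tau_0^2)$ are independent of each other and of the points, and $\tau_0\ge0$. The nugget $\tau$ lies in a fixed compact subset of $(0,\infty)$ and may depend on the data. In particular, it may be estimated jointly with $\sigma$ and $\Sigma$. All $\sigma^2\in(0,n]$ and all $\Sigma\in\Theta$ are feasible.
\end{itemize}

\begin{defn}[Maximum likelihood estimator]
An \emph{ML estimator} is any feasible $(\hat\sigma_n,\hat\Sigma_n)$ such that $\cL(\hat\sigma_n,\hat\Sigma_n)\le\inf\cL+1$.
\end{defn}

This includes every exact minimiser. The proofs show that the infimum is finite. To treat the two models together, we put
\[
g=\sigma^2,\quad\Gamma(g,\Sigma)=\log\det(gK_\Sigma)\qquad\text{and}\qquad g=\sigma^2/\tau^2,\quad\Gamma(g,\Sigma)=\log\det(I+gK_\Sigma)
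\]
in interpolation and regression, respectively.

\subsection{Response functions and their ellipsoids}

\begin{assumption}\label{ass}
The real function $f$ has the form $f(x)=\int e^{\mathrm i\omega\cdot x}\,d\nu(\omega)$ for a finite complex measure $\nu$. There are $\kappa\in[0,\frac12]$ and a compact, convex, symmetric set $B\ne\{0\}$, with support function $h(v)=\max_{\omega\in B}v\cdot\omega$, such that $\supp\nu\subset\spn B$ and the following hold.
\begin{enumerate}
\item[(U)] For every $v$, $\ \limsup_{k\to\infty}k^{-\kappa}\big(\int|v\cdot\omega|^k\,d|\nu|\big)^{1/k}\le h(v)$.
\item[(L)] For every $\eps\in(0,1)$ there are $R_0$ and $k_0$ with the following property. For every integer $k'\ge k_0$ and unit vector $v$ with $h(v)\ge\eps$, there are an integer $k\in[(1-\eps)k',k']$ and a point $x\in\R^d$ with $|x|\le R_0$ such that $|\partial_v^kf(x)|\ge((1-\eps)h(v)k^\kappa)^k$.
\end{enumerate}
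\end{assumption}

Section~\ref{sec:band} shows that every non-constant bandlimited function satisfies this assumption with $\kappa=0$. By~(U), $f$ is entire. Its Taylor polynomial $f_k$ of degree $k$ at the origin satisfies
\begin{equation}\label{eq:taylor}
|f-f_k|\le C^kk^{-(1-\kappa)k}\quad\text{on each fixed ball of }\mathbb C^d.
\end{equation}

Let $E$ be the span of $B$ in the full case and the smallest coordinate subspace containing $B$ in the diagonal case. Put $r=\dim E$. An \emph{active direction} is a unit vector in $E$, which in the diagonal case must be a coordinate vector. Then $h\ge c$ on the active directions.

A positive-definite operator $M'$ on $E$, diagonal in the diagonal case, is \emph{admissible} if $v^\T M'v\ge h(v)^2$ for all $v\in E$. Equivalently, $\omega^\T M'^{-1}\omega\le1$ on $B$. The eigenvalues of admissible operators are bounded away from zero, so one of them has least determinant. It is unique because the constraints are linear in $M'^{-1}$ and $\log\det$ is strictly concave. We denote it by $M$ and extend it by zero on $E^\perp$. Determinants and inverses of such operators are taken on $E$.

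Define $m=m_n$ by
\begin{equation}\label{eq:m}
m=(r!\,n)^{1/r}\ \text{ in interpolation},\qquad(1-\kappa)\,m\log m=\tfrac12\log n\ \text{ in regression}.
\end{equation}
This is the polynomial degree that the data resolve. We also put
\begin{equation}\label{eq:scales}
N=\frac{m^r}{r!},\qquad\bar m=\frac{rm}{r+1},\qquad c_n=2e^{-2\kappa}\bar m^{1-2\kappa},\qquad T_0=(1-\kappa)\,m\log m.
\end{equation}
Asymptotically, $N$ and $\bar m$ are the number and the mean degree of the monomials of degree at most $m$ in $r$ variables. Note that $N=n$ in interpolation.

\subsection{Reproducing kernel Hilbert spaces}

Our auxiliary bounds are uniform over $0\preceq\Sigma\preceq\delta^{-2}I$, so in proving them we may assume $\delta\le\frac12$. Let $u_1,\dots,u_d$ be orthonormal eigenvectors of $\Sigma$ with eigenvalues $\ell_j^{-2}$, where $\delta\le\ell_1\le\dots\le\ell_d\le\infty$. In the diagonal case we take coordinate vectors. In the coordinates $\xi_j=u_j\cdot x$,
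\begin{equation}\label{eq:features}
K_\Sigma(x,x')=\sum_{\alpha\in\mathbb N_0^d}\varphi_\alpha(x)\varphi_\alpha(x'),\qquad\varphi_\alpha(x)=e^{-x^\T\Sigma x/2}\,\frac{\xi^\alpha}{\ell^\alpha\sqrt{\alpha!}}.
\end{equation}
With the convention $0\cdot\infty=0$, define the \emph{weight}
\[
W(\alpha)=\sum_{j=1}^d\alpha_j\log(\ell_j/\delta)+\tfrac12\log|\alpha|!,\qquad\text{so that}\qquad e^{-W(\alpha)}\le\frac1{\ell^\alpha\sqrt{\alpha!}}\le C^{|\alpha|}e^{-W(\alpha)}.
\]

An element $s$ of the reproducing kernel Hilbert space $\cH_\Sigma$ has the form $s(x)=\mathbb E[e^{\mathrm i\omega\cdot x}G(\omega)]$, where $\omega\sim\mathrm N(0,\Sigma)$ and $\|s\|_\Sigma^2=\mathbb E|G|^2$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:rkhs}
|\partial_v^ks(x)|^2\le\|s\|_\Sigma^2\,(2k-1)!!\,(v^\T\Sigma v)^k,\qquad\frac{|\partial_\xi^\alpha s(0)|}{\alpha!}\le\|s\|_\Sigma\,C^{|\alpha|}e^{-W(\alpha)}.
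\end{equation}
Together with Cauchy's estimate, the first bound yields, for $|v|=1$ and $|x|\le R_0$,
\begin{equation}\label{eq:test}
|\partial_v^kf(x)|\le\|s\|_\Sigma\big((2k-1)!!\,(v^\T\Sigma v)^k\big)^{1/2}+k!\sup_{z\in\mathbb C^d,\ |z|\le R_0+1}|f(z)-s(z)|.
\end{equation}
We shall use $(2k-1)!!\le2^kk!$ and $(2k-1)!!\le2(2k/e)^k$.

List the multi-indices in order of increasing weight, breaking ties by degree and then lexicographically, and let $W_1\le W_2\le\cdots$ be their weights. For $T\ge0$ put
\[
\cN(T)=\#\{\alpha:W(\alpha)\le T\},\qquad\Lambda(T)=\sum_\alpha(T-W(\alpha))^+.
\]
Let $D(T)$ be the largest $k$ with $W(ke_1)\le T$, which is the largest degree of a multi-index of weight at most $T$. Let $k_*(T)\le D(T)$ be the largest $k$ with $W(ke_r)\le T$.

\begin{lemma}\label{lem:weights}
The following hold uniformly in $\Sigma$.
\begin{enumerate}
\item[(a)] $\cN(2T)\le2^d\cN(T)$ and $\Lambda(T)\ge2^{-d-1}T\cN(T)$.
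\item[(b)] The multi-indices supported on the first $r$ coordinates contribute at least $Tk_*^r/(r+1)!$ to $\Lambda(T)$.
\item[(c)] For each fixed $C$, $\ \sum_{W(\alpha)\ge T}C^{|\alpha|}e^{-W(\alpha)}\le e^{-(1-o(1))T}$ as $T\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
The weight is non-negative and superadditive. Hence the map $\alpha\mapsto\lfloor\alpha/2\rfloor$, which is at most $2^d$-to-one, at least halves it. Since $\Lambda(T)\ge\frac12T\cN(T/2)$, this proves~(a).

Let $k_*\ge1$. If $\alpha$ is supported on the first $r$ coordinates and $|\alpha|\le k_*$, convexity of $k\mapsto W(ke_r)$ gives
\begin{equation}\label{eq:convex}
W(\alpha)\le W(|\alpha|e_r)\le T|\alpha|/k_*.
\end{equation}
There are at least $k_*^r/r!$ such $\alpha$ and their mean degree is $rk_*/(r+1)$. This proves~(b).

Finally, $W(\alpha)\ge\frac12\log|\alpha|!$ implies that $\sum_\alpha C^{|\alpha|}e^{-\eps W(\alpha)}$ is uniformly bounded for each $\eps>0$. This proves~(c).
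\end{proof}

\subsection{Bounds for random points}

Write $\|P\|$ for the $L^2(\Omega)$ norm and $\|P\|_n^2=n^{-1}\sum_{i=1}^nP(x_i)^2$. On polynomials of degree at most $k$, where $k\ge1$, the following norms are equivalent within factors $C^k$: the norm $\|\cdot\|$, the Euclidean norm of the coefficients in any orthonormal coordinates, and the supremum on a fixed complex ball.

We use two further known results. The Remez inequality of Brudnyi and Ganzburg~\cite{BG} states that $\sup_\Omega|P|\le(4d|\Omega|/|A|)^k\sup_A|P|$ for measurable $A\subset\Omega$ and $\deg P\le k$. Because the density of the points is bounded, it implies
\begin{equation}\label{eq:remez}
\mathbb P\big(|P(x_1)|<(cp)^k\|P\|\big)\le p\qquad(0<p<1).
\end{equation}
The Warren--Pollack--Roy bound~\cite{Warren,PR} states that $l$ real polynomials of degree at most $k$ in a fixed number $a$ of variables realise at most $(Ckl)^a$ sign patterns.

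The first part of the next lemma holds simultaneously for all rotations and for polynomial spaces of dimension almost $n$. Its proof uses the double sampling argument with a large second sample of Koml\'os, Pach and Woeginger~\cite{KPW}.

\begin{lemma}\label{lem:design}
Almost surely, the following hold for all large $n$.
\begin{enumerate}
\item[(a)] Let $\Sigma\ne0$, with any choice of eigenvectors, let $D=D(W_n)$ and let $j\le n-\log^2n$. Every $P$ in the span of $f_D$ and the first $j$ monomials $\xi^\alpha$ satisfies
\[
\|P\|\le\Big(\frac{Cn}{n-j}\Big)^D\|P\|_n.
\]
\item[(b)] If $1\le k\le\log n$, every polynomial of degree at most $k$ satisfies $\|P\|\le C^k\|P\|_n$.
\item[(c)] For $i\ne j$, both $|f(x_i)-f(x_j)|$ and $|\Pi_E(x_i-x_j)|$ are at least $n^{-C}$. For every $i$ and every unit vector $u$, at most $d-1$ indices $j\neq i$ have $|u\cdot(x_i-x_j)|<n^{-C}$.
\end{enumerate}
\end{lemma}

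\begin{proof}
(a) We have $n^{1/d}-1\le D\le n$. The order of the multi-indices of degree at most $n$ is determined by the number of infinite lengthscales and the signs of $n^C$ affine functions of the finite $\log\ell_i$. Hence only $n^C$ orders occur.

Write $\xi=Ux$ with $U$ orthogonal. Fix $D$ and a list $\psi_1,\dots,\psi_q$ of degree at most $D$ that consists of an initial segment of monomials in one of these orders, possibly followed by $f_D$. Suppose that $b=n-q+1\ge\log^2n$. Fix also $J\subset\{1,\dots,n\}$ with $q-1$ elements. Let $P_{J,U}(x)$ be the determinant whose rows are $(\psi_a(x_i))_{a\le q}$ for $i\in J$ and $(\psi_a(x))_{a\le q}$. Put $p=b/(10en)$ and
\[
A_U=\{x:P_{J,U}(x)^2<(cp)^{2D}\|P_{J,U}\|^2\}.
\]
Condition on the points indexed by $J$. By~\eqref{eq:remez}, each $A_U$ has probability at most $p$. For fixed $x$, the inequality that defines $A_U$ is polynomial in the entries of $U$, of degree at most $2n^2$.

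Call $J$ \emph{bad} if some $A_U$ contains all the other $b$ points. Draw $\lceil b/p\rceil$ new points. If $J$ is bad, Markov's inequality shows that, with probability at least $\frac12$, the same $A_U$ contains at most $4b$ new points. By the bound on sign patterns, the sets $A_U$ cut out at most $n^C$ subsets of the $b+\lceil b/p\rceil$ pooled points. By exchangeability, the $b$ original points all lie in a given subset of size at most $5b$ with probability at most $(5p)^b$. So $J$ is bad with probability at most $n^C(5p)^b$. There are at most $(en/b)^b$ sets $J$, and $n^C$ choices of $D$ and the list. The probability that any of them is bad is at most $n^C2^{-\log^2n}$, which is summable. Thus, for large $n$ and for all lists, $J$ and $U$,
\begin{equation}\label{eq:pivot}
\max_i|P_{J,U}(x_i)|\ge(cb/n)^D\|P_{J,U}\|.
\end{equation}

Now take the list in the statement, leaving out $f_D$ if it lies in the span of the monomials. The list is linearly independent. Apply~\eqref{eq:pivot} to its initial segments in turn: a non-zero minor on the rows $J$ makes $P_{J,U}$ non-zero and so extends to a non-zero minor of the next size. Hence $(\psi_a(x_i))$ has full column rank. Choose $q$ rows whose minor has the largest modulus. The Lagrange functions $L_i$ of these points satisfy $|L_i|\le1$ on $X_n$ and are multiples of polynomials $P_{J,U}$. By~\eqref{eq:pivot}, $\|L_i\|\le(Cn/(n-j))^D$. The claim follows from $P=\sum_iP(x_i)L_i$ and $n\le C^D$.

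(b) The sets $\{|P|<t\}$ with $\deg P\le\log n$ form a class of Vapnik--Chervonenkis dimension $O(\log^dn)$. By the Vapnik--Chervonenkis inequality and the Borel--Cantelli lemma, their empirical frequencies are eventually all within $\frac14$ of their probabilities. By~\eqref{eq:remez} with $p=\frac14$, we then have $|P|\ge c^k\|P\|$ at half of the points or more.

(c) On a compact set, the region where a non-zero entire function has modulus less than $t$ has volume at most $Ct^c$. Apply this to $f(x)-f(x')$ and to $\det(x^{(1)}-x,\dots,x^{(d)}-x)$. By a union bound and the Borel--Cantelli lemma, both have modulus at least $n^{-C}$ at all tuples of distinct observation points. Since $f$ is a Lipschitz function of $\Pi_Ex$, the first claim follows. The second follows because $d$ vectors of length at most $2$ within distance $t$ of $u^\perp$ have determinant $O(t)$.
\end{proof}

Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $n^{-1}K_\Sigma$.

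\begin{lemma}\label{lem:eig}
Let $A$ be a set of $j$ multi-indices.
\begin{enumerate}
\item[(a)] $\sum_{i>j}\lambda_i\le\sum_{\alpha\notin A}C^{|\alpha|}e^{-2W(\alpha)}$.
\item[(b)] If the degrees in $A$ are at most $k$, where $k\ge1$, and $\|P\|\le a^k\|P\|_n$ on $\spn\{\xi^\alpha:\alpha\in A\}$, then $\lambda_j^{1/2}\ge(Ca)^{-k}\min_{\alpha\in A}e^{-W(\alpha)}$.
\item[(c)] $\lambda_n\ge n^{-Cn}\min_i\prod_{l\ne i}|\Sigma^{1/2}(x_i-x_l)|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Split~\eqref{eq:features} into the terms with $\alpha\in A$ and the rest. The first part has rank at most $j$, so the trace of the second part gives~(a). Discarding the second part and using $e^{-x^\T\Sigma x/2}\ge c$ on $\Omega$ gives~(b).

For~(c), note that $K_\Sigma$ is the Gram matrix of the kernel $K_I$ at the points $z_i=\Sigma^{1/2}x_i$, which we may assume distinct. The function
\[
z\mapsto e^{(|z_i|^2-|z|^2)/2}\prod_{l\ne i}\frac{(z-z_l)\cdot(z_i-z_l)}{|z_i-z_l|^2}
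\]
equals one at $z_i$ and vanishes at the other points. Its squared norm therefore bounds $(K_\Sigma^{-1})_{ii}$. Since $\|e^{-|z|^2/2}\sum p_\alpha z^\alpha\|_I^2=\sum\alpha!\,p_\alpha^2$, this squared norm is at most $C^nn!\prod_{l\ne i}|z_i-z_l|^{-2}$. Now use $1/\lambda_n\le n\tr K_\Sigma^{-1}$.
\end{proof}

We call $\Sigma$ \emph{balanced} if it has rank $r$ and the non-zero eigenvalues of $c_n\Sigma$ lie in a fixed compact subset of $(0,\infty)$. List $\mathbb N_0^r$ by degree and then lexicographically, and let $d_j$ be the degree of the $j$th element. Put $w(k)=\frac12\log(c_n^kk!)$. Then
\begin{equation}\label{eq:w}
w(k)=(1-\kappa)\,k\log m+O(m)\qquad\text{for }k=O(m),
\end{equation}
and $W(\alpha)=w(|\alpha|)+O(|\alpha|)$ on $\mathbb N_0^r$ when $\Sigma$ is balanced. The order by degree is the weight order of the projection onto the range of $\Sigma$, so Lemma~\ref{lem:design}(a) applies to it, with $D=d_n\le m$ in interpolation. In regression we use Lemma~\ref{lem:design}(b). For balanced $\Sigma$, Lemma~\ref{lem:eig} therefore gives
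\begin{align}
\sum_{i\ge j}\lambda_i&\le C^{d_j+1}e^{-2w(d_j)}&&\text{for all }j,\label{eq:baltail}\\
\big|\tfrac12\log\lambda_j+w(d_j)\big|&\le m\log\frac{Cn}{n-j}&&\text{for }j\le\min(2N,\,n-\log^2n).\label{eq:bal}
\end{align}

\section{Main results}

\begin{theorem}\label{th:main}
Let $f$ satisfy Assumption~\ref{ass}. If $\kappa=\frac12$, suppose also that $\delta^2\|M\|<2/e$. In both interpolation and regression, and in both the full and the diagonal case, almost surely every sequence of ML estimators satisfies
\[
c_n\hat\Sigma_n\to M\qquad\text{and}\qquad\frac{\log\hat\sigma_n^2}{\bar m}\to1-2\kappa,
\]
where $c_n$ and $\bar m$ are given by~\eqref{eq:m} and~\eqref{eq:scales}.
\end{theorem}

The proof has three steps. We first bound the likelihood at a parameter close to the claimed limit. A comparison with error $o(Nm\log m)$, valid on the whole parameter set, then shows that $\hat\Sigma_n$ is essentially supported on $E$. A second comparison with error $o(Nm)$ identifies the ellipsoid.

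\subsection{A comparison parameter}

Fix a small $\eta>0$ and put
\[
\Sigma_0=(1+\eta)M/c_n,\qquad g_0=m^{3d}e^{(1-2\kappa)\bar m}.
\]
This parameter is feasible for large $n$. A sinusoid belongs to no Gaussian reproducing kernel Hilbert space, so we cannot bound the data-fit term by a norm of $f$. We use instead a translation argument familiar from Nikolskii inequalities and leverage score bounds for exponential sums~\cite{EMM}.

\begin{lemma}\label{lem:competitor}
There is $s\in\cH_{\Sigma_0}$ with $\|s\|_{\Sigma_0}^2\le g_0$ such that $s=f$ on $X_n$ in interpolation and $|s-f|\le1/n$ on $\Omega$ in regression. Moreover,
\begin{equation}\label{eq:Gamma0}
\frac{\Gamma(g_0,\Sigma_0)}{2NT_0}\le o(1)+\begin{cases}-r/(r+1)&\text{in interpolation},\\ \phantom-1/(r+1)&\text{in regression}.\end{cases}
\end{equation}
\end{lemma}

\begin{proof}
Let $V$ be a finite-dimensional, translation-invariant space of analytic functions on $E$. Let $|\omega|_0^2=\omega^\T\Sigma_0^{-1}\omega$, and let $O$ be the unit ball of this norm, with Lebesgue measure normalised so that $O$ has volume one. If $(G_i)$ is an orthonormal basis of $V$ in $L^2(O)$, then $\sum_i|G_i(\omega_1)|^2\le\dim V$ for some $\omega_1\in O$. For $G\in V$ and $\omega\in E$, apply the Cauchy--Schwarz inequality at $\omega_1$ to $G(\cdot+\omega-\omega_1)$. This gives
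\[
|G(\omega)|^2\le\dim V\int_{\omega+2O}|G|^2\le C\dim V\,e^{(|\omega|_0+2)^2/2}\,\mathbb E|G|^2,
\]
where the expectation is under $\mathrm N(0,\Sigma_0)$.

We have $h(v)\le1$ on $\{v\in E:v^\T Mv=1\}$. Applying~(U) to a fine finite net in this set gives $\int(\omega^\T M^{-1}\omega)^k\,d|\nu|\le C(1+\eta/4)^k(2k)^{2\kappa k}$. Furthermore, $(|\omega|_0+2)^2\le c_n\omega^\T M^{-1}\omega/(1+\eta/2)+C$ and
\[
\Big(\frac{c_n}4\Big)^k\frac{(2k)^{2\kappa k}}{k!}\le\Big(\frac{e\bar m}{2k}\Big)^{(1-2\kappa)k}\le e^{(1-2\kappa)\bar m/2}.
\]
Expanding the exponential and summing a geometric series, we get $\int e^{(|\omega|_0+2)^2/4}\,d|\nu|\le Ce^{(1-2\kappa)\bar m/2}$. Hence
\[
\Big|\int G\,d\nu\Big|^2\le C\dim V\,e^{(1-2\kappa)\bar m}\,\mathbb E|G|^2\qquad(G\in V).
\]
By the Riesz theorem, $\int G\,d\nu=\mathbb E[GG_0]$ on $V$ for some $G_0$ with $\mathbb E|G_0|^2\le C\dim V\,e^{(1-2\kappa)\bar m}$. Let $s(x)$ be the real part of $\mathbb E[e^{\mathrm i\omega\cdot x}G_0(\omega)]$.

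In interpolation take $V=\spn\{e^{\mathrm i\omega\cdot x_i}:i\le n\}$, so that $s=f$ on $X_n$. In regression take the polynomials of degree at most $\log n$. Then $s$ and $f$ have the same Taylor polynomial of that degree, and $|s-f|\le1/n$ on $\Omega$ by~\eqref{eq:taylor} and~\eqref{eq:rkhs}. In both cases $\dim V\le m^{2d}$, so $\|s\|_{\Sigma_0}^2\le g_0$.

It remains to prove~\eqref{eq:Gamma0}. By~\eqref{eq:w} and~\eqref{eq:baltail}, $\log\lambda_j\le-2T_0d_j/m+O(m)$ for $j\le\min(2N,n)$. In interpolation we sum over $j$ and use $\log(ng_0)=O(m)$. In regression $\log(ng_0)=2T_0+O(m)$, so $\log(1+ng_0\lambda_j)\le2T_0(1-d_j/m)^++O(m)$ for $j\le2N$. The remaining terms are negligible because, for every fixed $\eps>0$ and balanced $\Sigma$,
\begin{equation}\label{eq:regtail}
\sum_{j>(1+\eps)N}ng_0\lambda_j\le1
\end{equation}
by~\eqref{eq:w} and~\eqref{eq:baltail}.
\end{proof}

\subsection{Localisation of the estimator}

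Let $\hat g$ correspond to $\hat\sigma_n$, write $\hat\Sigma=\hat\Sigma_n$, and let $\hat E$ be the span of its eigenvectors $u_1,\dots,u_r$.

\begin{proposition}\label{prop:local}
The ML estimator has the following properties.
\begin{enumerate}
\item[(a)] $\Gamma(\hat g,\hat\Sigma)\le\Gamma(g_0,\Sigma_0)+o(Nm)$.
\item[(b)] There is $s\in\cH_{\hat\Sigma}$ such that $\|s\|_{\hat\Sigma}^2\le m^C\hat g\le e^{o(T_0)}$ and $|f-s|\le e^{-(1-o(1))T_0}$ on each fixed complex ball.
\item[(c)] $\ell_r\le m$, $\ \|\Pi_{\hat E}-\Pi_E\|\le e^{-T_0/2}$ and, if $r<d$, $\ \ell_{r+1}\ge e^{2T_0/3}$.
\end{enumerate}
\end{proposition}

\begin{proof}
For every $\Sigma\in\Theta$, a dimension count gives an active direction $v\in\spn\{u_r,\dots,u_d\}$. It satisfies $v^\T\Sigma v\le\ell_r^{-2}$. For any $k$ that~(L) supplies for this $v$, division of~\eqref{eq:test} by $k!$ gives
\begin{equation}\label{eq:coarse}
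c^kk^{-(1-\kappa)k}\le C^k\|s\|_\Sigma\,e^{-W(ke_r)}+\sup_{|z|\le R_0+1}|f(z)-s(z)|.
\end{equation}
In each model we prove~(a) and~(b) and find a number $T$ such that, for $\hat\Sigma$,
\begin{equation}\label{eq:tight}
T\sim T_0,\qquad k_*(T)\sim m,\qquad\Lambda(T)\le(1+o(1))\frac{NT_0}{r+1}.
\end{equation}
We then deduce~(c).

\medskip\noindent\emph{Step 1: the determinant in interpolation.}
Let $\Sigma$ be any feasible matrix. Let $s$ be the posterior mean, which interpolates $f$ and has $\|s\|_\Sigma^2=Y^\T K^{-1}Y\ge\max_if(x_i)^2\ge c$. Put $q=\log^+\|s\|_\Sigma$, $T=W_n$, $D=D(T)$ and $k_*=k_*(T)$. Since $D\ge n^{1/d}-1$,
\begin{equation}\label{eq:TD}
T\ge W(De_1)\ge cD\log(n\ell_1/\delta).
\end{equation}
Minimising $\cL$ over $\sigma$ leaves $2nL+n-n\log n$, where
\[
L=\log\|s\|_\Sigma+\frac1{2n}\log\det K.
\]
For $j\le n-\log^2n$, Lemmas~\ref{lem:design}(a) and~\ref{lem:eig}(b) give $\frac12\log\lambda_j\ge-W_j-D\log(Cn/(n-j))$. The sum of these losses, divided by $n$, is $O(D)=o(T)$.

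The remaining eigenvalues can be extremely small, but only if $q$ is large. By Lemma~\ref{lem:design}(c), $|\Sigma^{1/2}(x_i-x_l)|\ge n^{-C}/\ell_1$ for all but $d-1$ indices $l\neq i$. For the exceptions, \eqref{eq:rkhs} with $k=1$ gives
\[
|\Sigma^{1/2}(x_i-x_l)|\ge|f(x_i)-f(x_l)|/\|s\|_\Sigma\ge n^{-C}e^{-q}.
\]
So $-\frac12\log\lambda_n\le Cn\log(n\ell_1/\delta)+dq$ by Lemma~\ref{lem:eig}(c). In view of~\eqref{eq:TD}, the last $\lceil\log^2n\rceil$ eigenvalues lower $L$ by $o(T+q)$. Since $\sum_{j\le n}W_j=nT-\Lambda(T)$, we obtain, uniformly in $\Sigma$,
\begin{equation}\label{eq:Llower}
L\ge(1-o(1))\,q-T+\Lambda(T)/n-o(T).
\end{equation}

\medskip\noindent\emph{Step 2: the norm in interpolation.}
Let $j=n-\lceil n/\log n\rceil$. The set $\{W\le W_j\}$ has at least $j$ elements and is a union of segments parallel to $e_1$, each with at most $D+1$ elements. Extend each segment by $\lceil3D/\log n\rceil$ elements. This produces at least $n$ multi-indices and, by~\eqref{eq:TD}, raises the largest weight by $o(T)$. Hence $W_j\ge(1-o(1))T$.

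Let $\tilde s$ be the part of the Taylor series of $s$ formed by the first $j$ monomials. By~\eqref{eq:rkhs} and Lemma~\ref{lem:weights}(c), $|s-\tilde s|\le e^{q-(1-o(1))T}$ on fixed complex balls. At the observation points $f_D-\tilde s=(f_D-f)+(s-\tilde s)$. Apply Lemma~\ref{lem:design}(a) to this polynomial and use~\eqref{eq:taylor}. The loss $(C\log n)^D$ is both $D^{o(D)}$ and $e^{o(T)}$. Thus, on fixed complex balls,
\begin{equation}\label{eq:error}
|f-s|\le D^{-(1-\kappa-o(1))D}+e^{q-(1-o(1))T}.
\end{equation}

Fewer than $n$ multi-indices have weight less than $T$. By~\eqref{eq:convex}, these include all those of degree less than $k_*$ on the first $r$ coordinates. So $k_*^r/r!\le n$, which means that $\rho=k_*/m\le1$.

Fix a small $\eps$ and apply~(L) with $k'=\max(\lfloor(1-\eps)k_*\rfloor,k_0)$, where we may take $k_0\ge2/\eps$. The resulting $k$ satisfies $(1-3\eps)(k_*+1)\le k\le(1-\eps)D$. By the upper bound on $k$, the first term of~\eqref{eq:error} is negligible compared with the left side of~\eqref{eq:coarse}. By the lower bound on $k$ and the inequality $l!\ge l^{l/2}$,
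\[
W(ke_r)\ge(1-6\eps)\,W((k_*+1)e_r)\ge(1-6\eps)T.
\]
Also $k\log k\le k_*\log m+O(1)$. As $\eps$ is arbitrary, \eqref{eq:coarse} yields $q\ge T-\rho T_0-o(T)$. Insert this and $q\ge0$ in~\eqref{eq:Llower} and use Lemma~\ref{lem:weights}(a,b) to get
\begin{equation}\label{eq:global}
L\ge T\max\Big(2^{-d-1},\frac{\rho^r}{r+1}\Big)-\min(T,\rho T_0)-o(T).
\end{equation}
In particular, $\inf\cL$ is finite.

\medskip\noindent\emph{Step 3: conclusion in interpolation.}
Take $\Sigma=\hat\Sigma$. Lemma~\ref{lem:competitor} gives $\Gamma(\hat g,\hat\Sigma)\le\cL(\hat\sigma_n,\hat\Sigma)\le\Gamma(g_0,\Sigma_0)+2$, which is~(a). Near-minimality in $\sigma$ implies that $n\hat g$ is within a constant factor of $\|s\|_{\hat\Sigma}^2$. So $L\le-(r/(r+1)-o(1))T_0$ by~\eqref{eq:Gamma0}. By~\eqref{eq:global}, $t=T/T_0$ is bounded. With $u=\min(t,\rho)\in[0,1]$,
\[
\frac{u^{r+1}}{r+1}-u\le\frac{t\rho^r}{r+1}-u\le-\frac r{r+1}+o(1).
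\]
The left side attains its minimum $-r/(r+1)$ on $[0,1]$ only at $u=1$. Hence $u\to1$, then $\rho\to1$, and then $t\to1$. Returning to~\eqref{eq:Llower}, we find $q=o(T_0)$ and the last claim in~\eqref{eq:tight}. Now~(b) follows from~\eqref{eq:error} and $D\ge k_*$.

\medskip\noindent\emph{Step 4: regression.}
Let $H=gK(I+gK)^{-1}$ and
\begin{equation}\label{eq:R}
R=f(X_n)^\T(I-H)f(X_n)=\min_{s\in\cH_\Sigma}\big(n\|f-s\|_n^2+\|s\|_\Sigma^2/g\big).
\end{equation}
Then
\[
\cL=\tau^{-2}\big(R+2\zeta^\T(I-H)f(X_n)-\zeta^\T H\zeta\big)+\Gamma+\tau^{-2}|\zeta|^2+n\log\tau^2.
\]
Condition on the points and fix $(g,\Sigma)$. We have $0\preceq H\preceq I$, and the term linear in $\zeta$ is Gaussian with variance at most $4\tau_0^2R$. Gaussian tail bounds show that, outside an event of probability at most $3e^{-t}$,
\[
\zeta^\T H\zeta\le C(\tr H+t),\qquad|2\zeta^\T(I-H)f(X_n)|\le R/2+Ct.
\]
The matrix $H$ is $n^C$-Lipschitz in $(g,\Sigma)$ on $[0,Cn]\times\Theta$. By a union bound over a net of $n^C$ parameters, both inequalities hold for all feasible parameters with $t=C\log n$. Lemma~\ref{lem:competitor} gives $R\le2$ at $(g_0,\Sigma_0)$. Therefore, at the ML estimator,
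\begin{equation}\label{eq:basic}
cR+\Gamma\le\Gamma(g_0,\Sigma_0)+C\tr H+C\log n.
\end{equation}

Put $T=\frac12\log(n\hat g)\le C\log n$. We always have $\tr H\le e^{2T}$. If $T$ is large, Lemmas~\ref{lem:weights}(a,c) and~\ref{lem:eig}(a) give
\[
\tr H\le\cN(2T)+1\le C\Lambda(T)/T.
\]
Since $D(T)\le\log n$, Lemmas~\ref{lem:design}(b) and~\ref{lem:eig}(b) give
\[
\Gamma\ge2\Lambda(T)-C(1+D(T))\,\cN(T)\ge(2-o(1))\Lambda(T)\qquad\text{as }T\to\infty.
\]
So in all cases the term $C\tr H$ in~\eqref{eq:basic} is at most $\Gamma/2+C$, and $R+\Gamma=O(NT_0)$. The minimiser $s$ in~\eqref{eq:R} thus satisfies $\|f-s\|_n\le m^Ce^{-T_0}$ and $\|s\|_{\hat\Sigma}^2\le m^C\hat g$. Since $\|s\|_{\hat\Sigma}\ge\|s\|_n\ge c$, we get $T\ge(1-o(1))T_0$. Consequently $\tr H=O(N)$. As $\log n=o(Nm)$, \eqref{eq:basic} gives~(a), and then~\eqref{eq:Gamma0} gives the last claim in~\eqref{eq:tight}.

Truncate the Taylor series of $f-s$ at degree $Cm\le\log n$. For large $C$ the remainder is at most $1/n$ on fixed complex balls, because $\|s\|_{\hat\Sigma}\le n$. Lemma~\ref{lem:design}(b) now gives $|f-s|\le C^me^{-T_0}$ on these balls. Apply~\eqref{eq:coarse} with a $k\in[(1-3\eps)m,(1-\eps)m]$ supplied by~(L). The last term is negligible, so
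\[
W(ke_r)\le\log\|s\|_{\hat\Sigma}+(1-\eps)T_0+O(m)\le T-\eps T_0+O(m)\le T.
\]
Hence $k_*(T)\ge(1-o(1))m$. Lemma~\ref{lem:weights}(b) and the upper bound on $\Lambda(T)$ now force $T\sim T_0$ and $k_*\sim m$. Finally, $\log\hat g=2(T-T_0)=o(T_0)$. This completes~(b) and~\eqref{eq:tight}.

\medskip\noindent\emph{Step 5: proof of (c).}
The inequality $W(k_*e_r)\le T$ and~\eqref{eq:tight} give $\ell_r\le m^{1/2-\kappa+o(1)}\le m$. Suppose that $r<d$ and $\ell_{r+1}<e^{2T_0/3}$ for infinitely many $n$. Consider $\alpha+e_{r+1}$, where $\alpha$ is supported on the first $r$ coordinates and $|\alpha|\le m/4$. There are at least $cN$ such multi-indices and, by~\eqref{eq:convex}, their weights are at most $(\frac{11}{12}+o(1))T_0$. They add $cNT_0$ to the contribution in Lemma~\ref{lem:weights}(b), which contradicts~\eqref{eq:tight}.

For a unit vector $v\perp\hat E$ we now have $|\partial_vs|\le\|s\|_{\hat\Sigma}/\ell_{r+1}$. By~(b), $\sup_\Omega|\partial_vf|\le e^{-(2/3-o(1))T_0}$. By~(L) and analyticity, $\partial_vf$ does not vanish identically on $\Omega$ for any active direction. In the diagonal case this forces $\hat E=E$. In the full case it gives $\sup_\Omega|\partial_vf|\ge c|\Pi_Ev|$ for all $v$. Since $E$ and $\hat E$ have the same dimension, $\|\Pi_{\hat E}-\Pi_E\|=\|\Pi_E\Pi_{\hat E^\perp}\|\le e^{-T_0/2}$.
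\end{proof}

\subsection{The Gram determinant}

The estimate~\eqref{eq:bal} determines $\Gamma$ only up to $O(Nm)$, which is the size of the effect we want to measure. The next lemma shows that the unknown term cancels when two parameters are compared. It starts from the Cauchy--Binet expansion, which is a standard tool for the flat limit at fixed $n$; see~\cite{BU} for that regime.

\begin{lemma}\label{lem:det}
Let $u_1,\dots,u_r$ be any orthonormal basis of $E$ or of $\hat E$, and put $\Sigma_a=c_n^{-1}\sum_{j=1}^re^{a_j}u_ju_j^\T$. Let $a^0\in\R^r$ be bounded. Uniformly over $b\in\R$ and $a\in\R^r$ with $\Sigma_a,\Sigma_{a^0}\preceq\delta^{-2}I$,
\[
\frac{\Gamma(g_0e^b,\Sigma_a)-\Gamma(g_0,\Sigma_{a^0})}N\ge b+\frac{\bar m}r\sum_{j=1}^r(a_j-a_j^0)-o\big(m+|b|+m|a|\big).
\]
\end{lemma}

\begin{proof}
Define $\tilde\Gamma$ like $\Gamma$, but with the kernel $\exp(x^\T\Sigma x')$. The two Gram matrices differ by a bounded diagonal congruence, so $\tilde\Gamma(e^{-1/\delta^2}g,\Sigma)\le\Gamma(g,\Sigma)\le\tilde\Gamma(g,\Sigma)$. It therefore suffices to treat $\tilde\Gamma$. Let $V_A$ be the matrix of the monomials $\xi^\alpha$, $\alpha\in A$, evaluated at $X_n$. By the Cauchy--Binet formula,
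\begin{equation}\label{eq:CB}
e^{\tilde\Gamma(g,\Sigma_a)}=\sum_Ag^{\#A}\det(V_A^\T V_A)\prod_{\alpha\in A}\frac{e^{a\cdot\alpha}}{c_n^{|\alpha|}\alpha!}.
\end{equation}
The sum runs over the subsets of $\mathbb N_0^r$ with $n$ elements in interpolation and over all finite subsets in regression. Let $\pi(A)$ be the probability proportional to the term of $A$ at $(g_0,a^0)$. Jensen's inequality gives
\[
\tilde\Gamma(g_0e^b,\Sigma_a)-\tilde\Gamma(g_0,\Sigma_{a^0})\ge b\,\mathbb E_\pi\#A+(a-a^0)\cdot\mathbb E_\pi\sum_{\alpha\in A}\alpha.
\]
Let $A_0$ consist of the first $\lceil N\rceil$ elements of $\mathbb N_0^r$, and let $k=m+O(1)$ be its largest degree. Then $\sum_{\alpha\in A_0}\alpha_j\sim N\bar m/r$ for each $j$. It remains to prove that
\begin{equation}\label{eq:equi}
\mathbb E_\pi\sum_{\alpha\in A\triangle A_0}(k+|\alpha|)=o(Nm).
\end{equation}

By Hadamard's inequality, the term of $A$ in~\eqref{eq:CB} is at most $\prod_{\alpha\in A}ng_0C^{|\alpha|}e^{-2w(|\alpha|)}$. By~\eqref{eq:bal}, the whole sum is at least
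\[
\prod_{j\le\#A_0}ng_0\lambda_j\ge e^{-CNm}\prod_{\alpha\in A_0}ng_0e^{-2w(|\alpha|)}.
\]
In interpolation, \eqref{eq:bal} does not cover the last $\lceil\log^2n\rceil$ eigenvalues. For these we use Lemma~\ref{lem:eig}(c). The projections of the points onto $E$ and $\hat E$ are $n^{-C}$-separated by Lemma~\ref{lem:design}(c) and Proposition~\ref{prop:local}(c), so
\begin{equation}\label{eq:last}
\lceil\log^2n\rceil\,|\log\lambda_n|\le Cn\log^3n=o(Nm).
\end{equation}

Put $\deg A=\sum_{\alpha\in A}|\alpha|$ and $\Delta(A)=\sum_{\alpha\in A\triangle A_0}\big||\alpha|-k\big|$. In interpolation $\#A=\#A_0$, and in regression $\log(ng_0)=2w(k)+O(m)$. In either case the two bounds above give
\[
\log\pi(A)\le CNm+C\deg A-2\sum_{\alpha\in A\triangle A_0}|w(|\alpha|)-w(k)|.
\]
Convexity of $w$ gives $|w(l)-w(k)|\ge|l-k|\,w(k)/k\ge c|l-k|\log m$. Separating the degrees below and above $2k$ gives $\deg A\le CNm+2\Delta(A)$. Hence
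\[
\log\pi(A)\le CNm-\deg A-c\,\Delta(A)\log m.
\]
Now $\sum_Ae^{-\deg A}\le\prod_\alpha(1+e^{-|\alpha|})<\infty$, so $\mathbb E_\pi m^{c\Delta}\le e^{CNm}$. By Jensen's inequality, $\mathbb E_\pi\Delta\le CNm/\log m$.

For fixed $\eps\in(0,1)$, at most $C\eps N$ multi-indices have $||\alpha|-k|\le\eps k$. All others satisfy $k+|\alpha|\le3||\alpha|-k|/\eps$. The left side of~\eqref{eq:equi} is therefore at most $C\eps Nm+3\,\mathbb E_\pi\Delta/\eps$, which proves~\eqref{eq:equi}.
\end{proof}

\begin{lemma}\label{lem:tilt}
$\Gamma(g_0,\Pi_{\hat E}/c_n)\ge\Gamma(g_0,\Pi_E/c_n)-o(Nm)$.
\end{lemma}

\begin{proof}
By Proposition~\ref{prop:local}(c), $E$ and $\hat E$ have orthonormal bases within $Ce^{-T_0/2}$ of each other. Hats mark quantities computed for $\hat E$. Fix a small $\eps$ and let $A$ consist of the first $\lfloor(1-\eps/2)N\rfloor$ elements of $\mathbb N_0^r$. Let $\Phi$ be the matrix of the functions $n^{-1/2}e^{-|\xi|^2/(2c_n)}\xi^\alpha$, $\alpha\in A$, at $X_n$, where $\xi\in\R^r$ are the coordinates in the chosen basis. By Lemma~\ref{lem:design}, the least singular value of $\Phi$ is at least $e^{-C_\eps m}$, whereas $\|\hat\Phi-\Phi\|\le m^Ce^{-T_0/2}$. Thus $|\hat\Phi z|\ge\frac12|\Phi z|$ for all $z$. By~\eqref{eq:features} and Weyl's inequality for singular values,
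\[
\hat\lambda_j^{1/2}\ge\tfrac12\big(\lambda_j^{1/2}-C^me^{-w(d_{\#A+1})}\big).
\]
For $j\le(1-\eps)N$ we have $d_{\#A+1}-d_j\ge c\eps m$, so~\eqref{eq:w} and~\eqref{eq:bal} give $\hat\lambda_j\ge\lambda_j/16$. These indices lower $\Gamma$ by $O(N)$. By~\eqref{eq:bal} and~\eqref{eq:last}, the indices with $(1-\eps)N<j\le\min(n,(1+\eps)N)$ lower it by at most $CNm\,\eps\log(1/\eps)+o(Nm)$. In regression the remaining indices lower it by at most one, by~\eqref{eq:regtail}. Since $\eps$ is arbitrary, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $\Sigma'=\sum_{j\le r}\ell_j^{-2}u_ju_j^\T$ be the part of $\hat\Sigma$ on $\hat E$, and let $S=c_n\Pi_E\hat\Sigma\Pi_E$, regarded as an operator on $E$. By Proposition~\ref{prop:local}(c), $c_n\hat\Sigma-S\to0$ and the eigenvalues of $S$ are $(1+o(1))c_n\ell_j^{-2}$ for $j\le r$.

Oppenheim's inequality states that the determinant of a positive-semidefinite matrix does not decrease under entrywise multiplication by a correlation matrix~\cite[Section~7.8]{HJ}. With the correlation matrix $K_{\hat\Sigma-\Sigma'}$ it gives $\Gamma(\hat g,\hat\Sigma)\ge\Gamma(\hat g,\Sigma')$. Put $b=\log(\hat g/g_0)$. Apply Lemma~\ref{lem:det} twice: from $(g_0,\Pi_{\hat E}/c_n)$ to $(\hat g,\Sigma')$, and from $(g_0,\Sigma_0)$ to $(g_0,\Pi_E/c_n)$. Together with Lemma~\ref{lem:tilt} and Proposition~\ref{prop:local}(a), this yields
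\begin{equation}\label{eq:upper}
\frac b{\bar m}+\frac1r\log\frac{\det S}{\det M}\le\log(1+\eta)+o\big(1+|b|/m+\|\log S\|\big).
\end{equation}
Neither $b$ nor $S$ depends on $\eta$, so we may absorb $\log(1+\eta)$ in the error term.

Next we bound $b$ from below. Let
\[
y=\max_{v\in E,\ |v|=1}\frac{h(v)^2}{v^\T Sv},
\]
so that $M'=yS$ is admissible, and let $v$ be a maximiser. The least eigenvalue of $S$ has an eigenvector $v'$ that is an active direction. Comparing the two ratios shows that $h(v)\ge h(v')\ge c$. Fix $t\in(0,1+1/r)$ and apply~(L) with $k'=\lfloor t\bar m\rfloor\le(1-c)m$. Use~\eqref{eq:test} with the function $s$ of Proposition~\ref{prop:local}(b). Its last term is at most half of the lower bound in~(L), and we get
\[
\|s\|_{\hat\Sigma}^2\ge\frac18\Big[(1-\eps)^2\,y\,c_n\,\frac{ek^{2\kappa}}{2k}\Big]^k=\frac18\Big[(1-\eps)^2\,y\Big(\frac{e\bar m}k\Big)^{1-2\kappa}\Big]^k.
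\]
Recall that $\|s\|_{\hat\Sigma}^2\le m^C\hat g$ and that $\eps$ is arbitrary. Since $0\le1-t+t\log t\le(t-1)^2$, it follows that
\begin{equation}\label{eq:lower}
\frac b{\bar m}\ge t\log y-(t-1)^2-o(1+|\log y|).
\end{equation}

Let $Z=r^{-1}\log(\det M'/\det M)$, which is non-negative by the definition of $M$. The eigenvalues of $M'$ are bounded below, so $\|\log S\|\le|\log y|+C+rZ$. Inequality~\eqref{eq:upper} remains true when $b$ is replaced by a lower bound. Using~\eqref{eq:lower}, we obtain
\[
(t-1)\log y+Z\le(t-1)^2+o(1+|\log y|+Z).
\]
Take $t=1+\beta$ and $t=1-\beta$, where $0<\beta<1/r$. Then
\[
(\beta-o(1))|\log y|+(1-o(1))Z\le\beta^2+o(1).
\]
As $\beta$ is arbitrary, $y\to1$ and $Z\to0$. The operators $M'$ are therefore bounded, and each of their limit points is admissible with determinant $\det M$. By uniqueness $M'\to M$. Hence $S\to M$ and $c_n\hat\Sigma\to M$. Finally, \eqref{eq:upper} and~\eqref{eq:lower} with $t=1$ give $b=o(m)$, which is the claim about $\hat\sigma_n$.
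\end{proof}

\subsection{Bandlimited functions}\label{sec:band}

We call $f$ \emph{bandlimited} if it is the Fourier transform of a finite complex measure $\nu$ with compact support. This includes the square-integrable bandlimited functions of~\cite{PK} and all finite sums of sinusoids. No condition on $\nu$ near the boundary of its support is needed.

\begin{theorem}\label{th:band}
Every real, non-constant, bandlimited function satisfies Assumption~\ref{ass} with $\kappa=0$ and $B$ equal to the convex hull of $\supp\nu$. Consequently $2\bar m\,\hat\Sigma_n\to M$ almost surely.
\end{theorem}

\begin{proof}
The support is symmetric because $f$ is real, and~(U) is immediate. To prove~(L), we exclude cancellation by means of incomplete polynomials, in the spirit of~\cite{SV}. By compactness it suffices to treat $v$ in a neighbourhood of one unit vector $v_0$ with $h(v_0)\ge\eps$.

Fix $\eps'\in(0,\eps/2)$ and put $t_v(\omega)=v\cdot\omega/h(v)$, so that $|t_v|\le1$ on $\supp\nu$. Choose $\omega_0\in\supp\nu$ with $t_{v_0}(\omega_0)=1$. It has a neighbourhood on which $t_v^2\ge1-\eps'/2$ for all $v$ near $v_0$. There is a continuous $\phi$ supported in this neighbourhood with $\int\phi\,d\nu=1$. By the Stone--Weierstrass theorem, there is a finite sum $\psi(\omega)=\sum_la_le^{\mathrm i\omega\cdot z_l}$, with $z_l\in\R^d$, such that $\int|\psi-\phi|\,d|\nu|\le\frac14$.

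Let $p=\lfloor k'/2\rfloor$ and
\[
\chi(t)=\sum_{0\le j\le\eps'p}\binom pj(1-t^2)^jt^{2(p-j)}.
\]
For $|t|\le1$ this is a binomial probability. So $0\le\chi\le1$ there, and $\chi\to1$ uniformly on $1-\eps'/2\le t^2\le1$ as $k'\to\infty$. For large $k'$, the polynomial $\chi$ contains only powers $t^k$ with $(1-\eps)k'\le k\le k'$. The moduli of its coefficients sum to at most $(2e/\eps')^{\eps'p}$. Hence, for large $k'$ and all $v$ near $v_0$,
\[
\frac12\le\Big|\int\psi\,\chi(t_v)\,d\nu\Big|\le\Big(\frac{2e}{\eps'}\Big)^{\eps'p}\Big(\sum_l|a_l|\Big)\max_{l}\max_{(1-\eps)k'\le k\le k'}\frac{|\partial_v^kf(z_l)|}{h(v)^k}.
\]
Since $(2e/\eps')^{\eps'}\to1$ as $\eps'\to0$, a small enough $\eps'$ gives~(L).
\end{proof}

In regression $m\sim\log n/(2\log\log n)$ when $\kappa=0$. Parts~(i) and~(ii) of Theorem~\ref{th:intro} follow.

\subsection{Power exponential Fourier transform}

\begin{theorem}\label{th:power}
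Let $\gamma\ge2$ and let $\|\cdot\|_*$ be a norm on $\R^d$. Let $M_*$ be the matrix of the L\"owner ellipsoid of its unit ball $B_*$, axis-parallel in the diagonal case. Suppose that $\nu$ has an even, non-negative, integrable density whose logarithm is asymptotic to $-\|\omega\|_*^\gamma$ at infinity. If $\gamma=2$, suppose also that $\delta^2\|M_*\|<4$. Then, with $r=d$ and $\kappa=1/\gamma$, almost surely
\[
2\gamma^{2/\gamma}\,\bar m^{1-2/\gamma}\,\hat\Sigma_n\to M_*.
\]
\end{theorem}

\begin{proof}
Let $h_*$ be the support function of $B_*$. The maximum of $|v\cdot\omega|e^{-\|\omega\|_*^\gamma}$ is $(e\gamma)^{-1/\gamma}h_*(v)$. The substitution $\omega\mapsto k^{1/\gamma}\omega$ and Laplace's principle give
\[
k^{-1/\gamma}\Big(\int|v\cdot\omega|^k\,d\nu\Big)^{1/k}\to(e\gamma)^{-1/\gamma}h_*(v).
\]
The left side is a norm in $v$, so the convergence is uniform on the unit sphere. For even $k$ the integral equals $|\partial_v^kf(0)|$. Thus Assumption~\ref{ass} holds with $B=(e\gamma)^{-1/\gamma}B_*$ and $M=(e\gamma)^{-2/\gamma}M_*$, and Theorem~\ref{th:main} applies.
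\end{proof}

\section{Examples}

In this section $\hat\ell_j=(\hat\Sigma_n)_{jj}^{-1/2}$ is the fitted lengthscale of the $j$th input.

\paragraph{Amplitudes are ignored.}
Let $f(x)=\sum_{j=1}^rA_j\sin(\phi_jx_j)$ with $A_j\ne0$, $\phi_j>0$ and $r\le d$. The spectrum consists of the vertices $\pm\phi_je_j$ of a cross-polytope, so $M=\operatorname{diag}(\phi_1^2,\dots,\phi_r^2,0,\dots,0)$. Hence
\[
\hat\ell_j\sim\frac{\sqrt{2\bar m}}{\phi_j}\qquad(j\le r).
\]
The inputs are eventually ranked by frequency, however small their share of the variance of $f$ is.

\paragraph{Interactions shorten lengthscales.}
Let $f(x)=A_1\sin(x_1)\sin(x_2)+A_2\sin(1.2\,x_3)$ with $A_1A_2\neq0$. The spectrum is $\{(\pm1,\pm1,0),(0,0,\pm1.2)\}$ and $M=\operatorname{diag}(2,2,1.44)$. The third input has the highest frequency and, for large $A_2$, almost all of the variance. It nevertheless receives the longest lengthscale. So the limit cannot be read off one coordinate at a time.

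\paragraph{Diagonal and full matrices differ in rate.}
Let $f(x)=\sin(\omega\cdot x)$, where no coordinate of $\omega$ vanishes. In the full case $r=1$ and $M=\omega\omega^\T$, so $n\hat\Sigma_n\to\omega\omega^\T$ for exact data. In the diagonal case $r=d$ and $M=d\operatorname{diag}(\omega_1^2,\dots,\omega_d^2)$, so $\hat\Sigma_n$ has order $n^{-1/d}$.

\paragraph{Gaussian responses.}
If $f(x)=\exp(-x^\T Ax/2)$ with $A$ positive-definite and $\delta$ is small, Theorem~\ref{th:power} gives $\hat\Sigma_n\to A/2$. For $d=1$ this is the factor $\sqrt2$ in the lengthscale that was observed numerically, with fixed scale, in~\cite{PK}.

\section{Discussion}

For a bandlimited response, the fitted Gaussian kernel estimates the L\"owner ellipsoid of the spectrum. Noise changes only the degree $m$ that the data resolve. In the limit the lengthscales separate active from inactive inputs, but they carry no information about the size of the effects of the active ones.

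The univariate bounds of~\cite{PK} hold for arbitrary points, whereas we use random points. Some condition is necessary when $d\ge2$, since points on a hyperplane say nothing about the normal direction. Randomness of the points enters only through Lemma~\ref{lem:design}, so the results also hold for deterministic points with those properties. We do not claim them for Cartesian grids.

We give no rate of convergence. In regression $m$ grows very slowly, so amplitudes may still influence the estimates at practical sample sizes. We have not treated cross-validation, or responses whose Fourier transform decays more slowly than a Gaussian.

\end{document}
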